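\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,times}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Truthful Unit-Demand Auctions with Online Supply:\\
Tight Bounds for Independent Values}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A seller faces $n$ unit-demand bidders and has a catalog of $m$ items of $k$ types. An oblivious adversary picks which items arrive and in what order. Each item must be allocated on arrival, and honest bidding must be optimal whatever the supply turns out to be. Devanur, Sivan and Syrgkanis proved that without a prior no deterministic mechanism approximates welfare within a finite factor, and asked what a known prior makes possible.

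Let $\nu=\min\{n,m\}$. When values are independent across bidders and types, we show that the best factor for expected welfare is $(1+o(1))\min\{k,\ln\nu/\ln\ln\nu\}$. The upper bound is attained by a universally truthful mechanism, which can be made deterministic at an additive cost of $1$ if some value has an atomless distribution. The lower bound holds even for randomized Bayesian incentive compatible mechanisms. Without the atomless assumption, the best factor for deterministic dominant-strategy mechanisms is $\Theta(\sqrt\nu)$, and here the upper bound needs independence only across bidders.
\end{abstract}

\section{Introduction}

This paper is about the following auction problem, posed by Devanur, Sivan and Syrgkanis~\cite{DSS}.
\begin{quote}
Each of $n$ unit-demand bidders draws her values for $k$ item types from a known distribution and bids once, at the start. Then some of the $m$ items in the seller's catalog arrive, in an order that the seller cannot foresee. An item that is not allocated at once is lost, while payments may wait until the end. Bidding honestly has to be optimal for every supply sequence. What fraction of the optimal expected welfare can be guaranteed on every sequence?
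\end{quote}

\paragraph{Relevance of the model}
An advertising platform collects standing bids, assigns impressions as they appear, and bills later. Past auctions tell it a good deal about values. Advertisers, however, may know more than the platform does about the coming traffic, so incentives should not rest on the platform's forecast.

Without a prior, \cite{DSS} shows that no deterministic truthful and individually rational mechanism has a finite approximation factor, already for two bidders and two items. It observes that randomization gives the factor $\nu=\min\{n,m\}$, and it ends with three questions about the Bayesian setting.
\begin{itemize}
\item What can deterministic mechanisms achieve when the bidders are independent?
\item Can randomized mechanisms do much better than $\nu$?
\item What are the optimal factors when values are also independent across items?
\end{itemize}
We answer the first and third questions with matching bounds. The answer to the second is yes.

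\subsection{Our Contribution}

\paragraph{Some examples}
Three natural attempts show where the difficulty lies.

\paragraph{Example 1: Ignore the bids}
Giving items away on the basis of the prior is truthful. It loses a factor $\Omega(n)$ on a single item that each bidder wants with probability $1/n$.

\paragraph{Example 2: Sell one type}
Pick a type uniformly at random and discard the others. Give its copies to the bidders in decreasing order of their bids for it, and at the end charge each winner the highest losing bid. This is the VCG mechanism for that type, so it is truthful, and its factor is $k$.

\paragraph{Example 3: Post item prices}
If the supply is known, suitable item prices give half of the optimal welfare~\cite{FGL}. Suppose, though, that the first item costs $10$ and the second costs $1$. A bidder with values $(11,5)$ must get the first item, since the supply may end there. If the second item does come, she could have had utility $4$ by waiting, so her bill must drop to at most $7$. A bidder with values $(9,0)$ then gains by imitating her.

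\begin{quote}
{\bf Main Question.} Given a prior with independent values, how much welfare must be sacrificed to be truthful for every supply?
\end{quote}

Our main result determines the loss up to lower-order terms. The optimal factor is
\[
(1+o(1))\,\min\Big\{k,\ \frac{\ln\nu}{\ln\ln\nu}\Big\}.
\]
With many types, this improves exponentially on $\nu$. The mechanism posts prices that rise over time, and it is truthful for every outcome of its coins. Weakening the requirement to Bayesian incentive compatibility does not even improve the leading constant.

With few types, Example~2 is asymptotically optimal. In particular, no prior-free mechanism, even one that is only truthful in expectation, achieves a factor below $k$ for all $n$ and $m$. It is conjectured in~\cite{DSS} that the trivial randomized factor cannot be beaten. Our bound proves the version of this statement in which types, rather than items, are counted.

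\paragraph{Technical takeaways}
The upper bound uses an online fixed-point construction, which splits the optimal welfare into shares for bidder--item pairs and supplies a price scale that only rises. The lower bound rests on a separability property. Among bidders who prefer earlier types to later ones, truthfulness for every prefix of the supply forces the probability of using a type to depend on the value for that type alone.

\paragraph{Randomization}
One atomless value is enough to replace all of the mechanism's coins. In general, however, a prior is no substitute for coins. Our second theorem shows that the optimal deterministic factor is $\Theta(\sqrt\nu)$, both for independent bidders and for fully independent values.

\subsection{Related Work}

\paragraph{Closely related work}
We know of no earlier factor $o(\nu)$ for the problem above. The nearest results are these.
\begin{enumerate}
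\item Rising prices, with a charge only for the last item received, appear in the two-item characterization and the discount mechanism of~\cite{DSS}. We take this format from there.
\item Babaioff, Blumrosen and Roth~\cite{BBR} study identical items with immediate payments and no prior. They give an $O(\log n)$ upper bound by guessing a scale at random. Their lower bound is $\Omega(\log\log n)$, and $\Omega(\log n/\log\log n)$ under an envy-freeness condition.
\item Feldman, Fusco, Leonardi, Mauras and Reiffenh\"auser~\cite{FFLMR} consider bidders with one value for a private set of items, each of whom receives at most one item. Without a prior, they prove bounds of $O(\log\nu)$ and $\Omega(\log\nu/\log\log\nu)$ for universal truthfulness, and a lower bound of $2$ for truthfulness in expectation. Our hard instance, like theirs, has geometrically spaced value scales. Its values are independent, however, and the argument covers all Bayesian incentive compatible mechanisms.
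\item Deng, Panigrahi and Zhang~\cite{DPZ} obtain a constant factor for Bayesian submodular bidders with online items. Their mechanism is truthful for myopic bidders. Our lower bound shows that no constant is possible when truthfulness must hold for every supply.
\end{enumerate}

\paragraph{Other related work}
Online supply of identical goods has also been studied for revenue~\cite{MS} and with budgets~\cite{GMP}. We use several standard tools: reduction to one bidder under ex ante constraints~\cite{CHMS,Alaei}, the revenue--utility and resampling arguments for prophet inequalities~\cite{KW,FGL}, greedy submodular allocation~\cite{LLN}, and the convexity of truthful utilities~\cite{Rochet}. Using other bidders' bids as coins is in the spirit of~\cite{AFGHIS}.

\section{Model and Main Result}

There are $n$ bidders and a known catalog of $m$ items. Item $j$ has a type $c(j)$, one of at most $k$. Bidder $i$ has a value $v_{ic}\ge0$ for each type $c$, and we write $v_{ij}$ for $v_{i,c(j)}$. Her value for a set is her largest value for an item in it, and her utility is this value minus her payment. The case of distinct items is the case in which every item has its own type.

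Values are drawn from a known prior with finite means. The \emph{bidders are independent} if the vectors $v_1,\dots,v_n$ are independent. The prior is a \emph{product prior} if all the numbers $v_{ic}$ are independent.

A \emph{supply} $\sigma$ is a sequence of different catalog items, of any length and in any order. It is chosen without seeing the values or the mechanism's coins. A mechanism collects a nonnegative bid for every type from every bidder at the start. It allocates or discards each item on arrival, and it sets payments after the supply has ended.

A deterministic mechanism is \emph{dominant strategy incentive compatible} (DSIC) if honest bidding maximizes a bidder's utility for every value vector, every supply and all bids of the others. It is \emph{individually rational} (IR) if that utility is never negative. A \emph{universally} DSIC+IR mechanism is a distribution over such mechanisms. A randomized mechanism is \emph{Bayesian incentive compatible} (BIC) if, for every supply, honest bidding maximizes expected utility. Here the expectation is over the coins and the other bidders' honest bids, and expected payments are assumed finite.

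Let $\OPT(\sigma)$ be the maximum weight of a matching between the bidders and the items of $\sigma$. A mechanism has \emph{factor} $\alpha$ if its expected welfare is at least $\E\,\OPT(\sigma)/\alpha$ for every $\sigma$. The $o(1)$ terms below depend only on $\nu=\min\{n,m\}$ and vanish as $\nu\to\infty$.

\begin{theorem}[Main Theorem]\label{thm:main}\leavevmode
\begin{enumerate}
\item[(a)] Every catalog and product prior admit a universally DSIC+IR mechanism with factor
\[
\alpha=\min\{k,\ (1+o(1))\ln\nu/\ln\ln\nu\}.
\]
\item[(b)] If in addition some $v_{ic}$ has an atomless distribution, there is a deterministic DSIC+IR mechanism with factor $\alpha+1$.
\item[(c)] For all $n,m,k$ there are a catalog and a product prior, with an atomless value, on which every BIC mechanism has factor at least $(1-o(1))\min\{k,\ln\nu/\ln\ln\nu\}$. For $k=m$ the items can be taken to have distinct types.
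\end{enumerate}
\end{theorem}

\begin{theorem}[Deterministic mechanisms]\label{thm:det}\leavevmode
\begin{enumerate}
\item[(a)] If the bidders are independent, there is a deterministic DSIC+IR mechanism with factor $64\lceil\sqrt\nu\,\rceil$.
\item[(b)] For every $n$ there is a product prior with $n$ bidders and $n+1$ distinct items on which every deterministic DSIC mechanism has factor at least $\sqrt n/8$.
\end{enumerate}
\end{theorem}

Lower bounds extend to larger $n$ and $m$ by adding bidders whose values are zero and items that never arrive.

\subsection{Intuition, Insights and Proof Map}

Example~3 suggests that a bidder's prices should never fall. We therefore give each bidder a rising base price and multiply it by a random number that she keeps for the whole auction. The useful multipliers span a factor of about $\nu$, which is an interval of length $L=\ln\nu$ on a logarithmic axis.

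Suppose an item is worth about $\tau$ to the bidders who ought to get it, and consider lowering its price to $\tau/R$.
\begin{itemize}
\item If demand grows by a factor well below $L$, we can offer the item to every bidder whose price lies between $\tau/R$ and $\tau$. This recovers a fraction $(\ln R)/L$ of its value.
\item Otherwise, the $1/L$ fraction of bidders whose price is near $\tau/R$ is almost enough to sell the item. This recovers a fraction close to $1/R$.
\end{itemize}
Taking $R$ a little below $L$ gives the fraction $(\ln L)/L$.

The second case hides a difficulty. A bidder whose value barely exceeds the price will refuse the item if she has even a small surplus from a much cheaper item. We handle this by making each bidder inactive most of the time, so that old surpluses are tiny. That suffices unless demand is extremely steep, in which case there is so much demand that a trivial scheme works.

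Section~\ref{sec:offers} sets up the mechanisms and Section~\ref{sec:bench} finds the numbers $\tau$ online. Section~\ref{sec:single} carries out the argument just described, Section~\ref{sec:pure} removes the coins, and Section~\ref{sec:lower} proves the lower bound. Theorem~\ref{thm:det} is proved in Section~\ref{sec:det}.

\section{Proof of Main Result}

\subsection{Mechanisms with Rising Prices}\label{sec:offers}

A \emph{schedule} for bidder $i$ is an online rule that does not look at any bid. For each arriving item $j$ it decides whether to \emph{offer} $j$ to her, and at what price $p_{ij}\ge0$. The prices of her offers must be nondecreasing in time. The \emph{surplus} of an offer is $v_{ij}-p_{ij}$.

One schedule per bidder defines a mechanism. An arriving item goes to the bidder of smallest index who is offered it and whose reported surplus for it is positive and exceeds that of every item she has received. If there is no such bidder, the item is discarded. In the end each bidder pays the price of the last item she received, if any.

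\begin{lemma}\label{lem:dsic}
For any deterministic schedules, this mechanism is DSIC and IR.
\end{lemma}
\begin{proof}
Call an offer to $i$ \emph{available} if no bidder of smaller index receives the item. What those bidders receive does not depend on $i$'s bid, so neither does the set of available offers. Let $U$ be the largest true surplus of an available offer, or $0$ if none is positive. Honest bidding gives utility at least $U$, because the last item received has surplus $U$. Any bid yields a set of available items at the largest of their prices, and hence utility at most $U$.
\end{proof}

Bidder $i$ \emph{claims} $j$ if she is offered $j$ and $v_{ij}>p_{ij}$. Her \emph{favorite} is the earliest claimed item of largest surplus. Let $V_i$ be her value for it, with $V_i=0$ if she claims nothing. These notions involve only her own values and schedule.

\begin{lemma}\label{lem:reduce}
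Let the bidders be independent, and let their schedules be drawn independently. If $\sum_i\Pr[i\text{ claims }j]\le\eta$ for every arriving item $j$, then the expected welfare is at least $(1-\eta)\sum_i\E V_i$.
\end{lemma}
\begin{proof}
Condition on the values and schedule of bidder $i$. With probability at least $1-\eta$ nobody else claims her favorite, and then she receives it.
\end{proof}

We will bound $\E V_i$ with the next lemma, which is proved in Appendix~\ref{app}.

\begin{lemma}\label{lem:acc}
Let $X_1,\dots,X_r$ be independent and integrable, and let $w_1,\dots,w_r\ge0$. If $\E(X_t-\sum_{u<t}w_u)^+\ge w_t$ for every $t$, then $\E\max\{0,X_1,\dots,X_r\}\ge\sum_t w_t$.
\end{lemma}

\subsection{Dividing the Optimal Welfare Online}\label{sec:bench}

Fix a product prior and $\eps\in(0,1/10)$, and number the items in order of arrival. When item $j$ arrives, we choose \emph{shares} $b_{1j},\dots,b_{nj}\ge0$ that satisfy
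\begin{align*}
z_{ij}&=\sum_{l\le j}b_{il}+\frac1\nu\sum_{i'}\sum_{l\le j}b_{i'l},
&\tau_{ij}&=z_{ij}+\sum_{i'}b_{i'j},\\
S_{ij}&=\E\,(v_{ij}-\eps\tau_{ij})^+,
&b_{ij}&=\Big(S_{ij}-\sum_{l<j:\ c(l)=c(j)}b_{il}\Big)^+.
\end{align*}
Given the earlier shares, these equations ask for a fixed point of a continuous map from the box $\prod_i[0,\E v_{ij}]$ to itself. One exists by Brouwer's theorem. The shares depend only on the prior and on the items seen so far.

\begin{lemma}\label{lem:bench}
For every supply, $\E\,\OPT(\sigma)\le(1+3\eps)Y$, where $Y=\sum_{i,j}b_{ij}$.
\end{lemma}
\begin{proof}
For each type $c$ that arrives, let $\tau^*_{ic}$ be the smallest $\tau_{ij}$ with $c(j)=c$. By the last equation, $\E(v_{ic}-\eps\tau^*_{ic})^+$ is at most the sum of $i$'s shares in items of type $c$. Every pair $(i,j)$ with $c(j)=c$ satisfies
\[
v_{ij}\le\eps\tau_{ij}+(v_{ic}-\eps\tau^*_{ic})^+ .
\]
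Sum this over a matching. The matching uses each bidder and item at most once and has at most $\nu$ pairs, so the numbers $\tau_{ij}$ add up to at most $3Y$. The remaining terms add up to at most $\sum_{i,c}(v_{ic}-\eps\tau^*_{ic})^+$, whose mean is at most $Y$.
\end{proof}

Item $j$ is \emph{relevant} to $i$ if $b_{ij}>0$. Only relevant items will be offered. For these put $x_{ij}=b_{ij}/\tau_{ij}$ and $q_{ij}=S_{ij}/\tau_{ij}\ge x_{ij}$. For other pairs put $x_{ij}=0$. The definitions give three facts.
\begin{enumerate}
\item[(P1)] $z_{ij}$ is nondecreasing in $j$, and $\sum_{l\le j}b_{il}\le z_{ij}\le\tau_{ij}\le(\nu+1)z_{ij}$.
\item[(P2)] If $j$ is relevant to $i$, then $S_{ij}=\sum_{l\le j:\ c(l)=c(j)}b_{il}$. So an earlier relevant item $l$ of the same type has $S_{il}\le S_{ij}-b_{ij}$, and therefore $\tau_{il}>\tau_{ij}$.
\item[(P3)] $\sum_i x_{ij}\le1$.
\end{enumerate}

\subsection{Schedules for a Single Bidder}\label{sec:single}

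Fix a bidder and drop the index $i$. In this subsection $\nu$ is large in terms of $\eps$. All asymptotic bounds are for fixed $\eps$, and are uniform in the catalog, the prior and the supply. Set
\[
L=\ln\nu,\qquad \beta=\frac{\ln L}{L},\qquad \gamma=L^{-\eps/4},\qquad R=L^{1-\eps},\qquad \rho_j=\frac{\tau_j}{R},\qquad G_j(p)=\Pr[v_j>p].
\]
A relevant item $j$ is
\begin{itemize}
\item \emph{light} if $G_j(\rho_j)\le\gamma Lq_j$;
\item \emph{medium} if $G_j(\rho_j)>\gamma Lq_j$ and $G_j(\rho_j/e)<\nu q_j$;
\item \emph{dense} otherwise.
\end{itemize}
It is \emph{far} if $\tau_j>Lz_j$, and \emph{near} otherwise. We use five classes: far light, near light, far medium, near medium, and dense. The class of an item is known when it arrives.

A random schedule \emph{serves a class at rate $\psi$} if the following hold for every supply:
\begin{itemize}
\item $\E V\ge\psi\sum_j b_j$, where the sum is over the items in the class;
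\item each item $j$ is claimed with probability $o(1)\cdot(x_j+1/n)$.
\end{itemize}
Each schedule below offers only items of its own class, and all its random choices are independent.

The four light and medium schedules draw one number $s$ and use the prices $p_j=e^sz_j$, which are nondecreasing by (P1). For a far class, $s$ is uniform on $[0,L]$. For a near class, $s$ is uniform on $[-\ln L,\ln L]$. Let $\Delta\le L$ be the length of the interval used.

By (P1), for each item of the class, the range of $p_j$ contains $[\rho_j/e,\ \eps\tau_j/2]$. Indeed, for far items the range is $[z_j,\nu z_j]$ and $\rho_j\ge L^\eps z_j$. For near items it is $[z_j/L,Lz_j]$ and $\rho_j\ge L^\eps z_j/L$.

\begin{lemma}\label{lem:light}
The far light class can be served at rate $(1-\eps-o(1))\beta$, and the near light class at rate $\omega(\beta)$.
\end{lemma}
\begin{proof}
Let $a=1$ for the far class and $a=1/(L\sqrt\gamma)$ for the near class. \emph{Enable} each type with probability $a$. Call an item of the class \emph{active} if $\rho_j\le p_j\le\eps\tau_j/2$. This happens with probability $\lambda=\ln(\eps R/2)/\Delta$. Offer each active item of an enabled type with probability $b_j/S_j$.

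Since $j$ is light, it is claimed with probability at most $\lambda a(b_j/S_j)G_j(\rho_j)\le\lambda a\gamma Lx_j$. This is at most $(\gamma\ln L)x_j$ in the far class and at most $\sqrt\gamma\,x_j$ in the near class. Both are $o(x_j)$.

To bound $\E V$, fix $s$. For a type $c$ with active items, let $j(c)$ be the last of them, and let $B_c$ be the sum of their shares.
\begin{enumerate}
\item If $c$ is enabled, then some item of type $c$ is offered with probability at least $B_c/S_{j(c)}$. We use induction over the active items of type $c$. The claim holds after the first one. Suppose that after item $l$ the probability $P$ and the sum of shares $B$ satisfy $PS_l\ge B$. After the next item $j$ the probability is $P'=P+(1-P)b_j/S_j$, and (P2) gives
\[
P'S_j=P(S_j-b_j)+b_j\ge PS_l+b_j\ge B+b_j .
\]
\item Let $X_c=v_c-p_{j(c)}$ if some item of type $c$ is offered, and $X_c=0$ otherwise. These variables are independent. As prices are nondecreasing, $V\ge\max\{0,\max_cX_c\}$.
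\item Order the types by $j(c)$ and put $w_c=aB_c$. Let $W_c$ be the total weight of the types before $c$, and write $j=j(c)$. By (P1), $W_c\le az_j$. This is at most $\eps\tau_j/2$, because $z_j<\tau_j/L$ in the far class and $a\le\eps/2$ in the near class. So $p_j+W_c\le\eps\tau_j$, and
\[
\E(X_c-W_c)^+\ge a\,\frac{B_c}{S_j}\,\E(v_c-\eps\tau_j)^+=w_c .
\]
\end{enumerate}
Lemma~\ref{lem:acc} gives $\E[V\mid s]\ge a\sum_{j\text{ active}}b_j$, so the rate is $a\lambda$. In the far class this equals $(1-\eps-o(1))\beta$. In the near class it is at least $1/(4L\sqrt\gamma)=\omega(\beta)$.
\end{proof}

\begin{lemma}\label{lem:medium}
Each of the two medium classes can be served at rate $\omega(\beta)$.
\end{lemma}
\begin{proof}
Let $\kappa=\gamma\Delta/4$ and $D=\lceil4\ln L\rceil$, and draw a uniform residue $r$ modulo $D$. The \emph{epoch} of item $j$ is $\lfloor\ln z_j\rfloor$. Call an item of the class \emph{active} if its epoch is congruent to $r$ and $\rho_j/e\le p_j\le\rho_j/\sqrt e$. This happens with probability $1/(2\Delta D)$. An active item satisfies
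\begin{equation}\label{eq:demand}
G_j(p_j)\ge G_j(\rho_j)>\gamma Lq_j\ge4\kappa q_j .
\end{equation}
Offer it with probability $\kappa x_j/G_j(p_j)$, which is at most $1/4$. Given $s$ and $r$, an active item is claimed with probability $\kappa x_j$. Overall, $j$ is claimed with probability $\gamma x_j/(8D)=o(x_j)$.

Now fix $s$ and $r$. For an active item $j$ define two events.
\begin{itemize}
\item $A_j$: item $j$ is offered and $v_j>e^{1/L}p_j$.
\item $C_j$: no earlier item of type $c(j)$ is offered, and no earlier item $l$ of another type is claimed with $v_l>p_j/L$.
\end{itemize}
They depend on different values and different coins, so they are independent. We show that $\Pr[C_j]\ge1/2$ by dividing the earlier active items $l$ into three sets.
\begin{enumerate}
\item \emph{Same type as $j$.} Here $p_l\le p_j$, and $\tau_l>\tau_j$ by (P2). By (P2) and \eqref{eq:demand}, the probability that one of these is offered is at most
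\[
\sum_l\frac{\kappa b_l}{\tau_jG_j(p_j)}\le\frac{\kappa q_j}{G_j(p_j)}\le\frac14 .
\]
\item \emph{Another type, same epoch.} Here $z_l\ge z_j/e$. The probability that one of these is claimed is at most $\kappa\sum_lb_l/\tau_l$. By (P1), this is at most $e\kappa/L$ in the far class and at most $e\kappa$ in the near class. Both are $O(\gamma\ln L)=o(1)$.
\item \emph{Another type, earlier epoch.} Here $z_l\le e^{1-D}z_j$. Applying (P1) to the last such item shows that their shares sum to at most $e^{1-D}z_j$. From $v_l\le\eps\tau_l+(v_l-\eps\tau_l)^+$ and \eqref{eq:demand},
\[
\E\big[v_l\,\mathbf 1\{l\text{ is claimed}\}\big]
\le\frac{\kappa x_l}{G_l(p_l)}\big(\eps\tau_lG_l(p_l)+S_l\big)
\le\kappa b_l\Big(\eps+\frac1{\gamma L}\Big)\le\kappa b_l .
\]
We have $\kappa\le L$ and $p_j\ge z_j/L$. So by Markov's inequality, the probability that one of these is claimed with $v_l>p_j/L$ is at most $L^3e^{1-D}=o(1)$.
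\end{enumerate}

On $A_j\cap C_j$, item $j$ has surplus greater than $p_j/L$, and no earlier offer does. The favorite is then $j$ or a later item, so $V\ge p_j$. If this event occurs for two items $l<j$, then $p_l<v_l\le p_j/L$. The prices of all items for which it occurs therefore grow geometrically, and their sum is at most $2V$. Hence
\begin{equation}\label{eq:medium}
\E[V\mid s,r]\ \ge\ \frac14\sum_{j\text{ active}}p_j\,\kappa x_j\,\frac{G_j(e^{1/L}p_j)}{G_j(p_j)} .
\end{equation}

It remains to average the last ratio. Given that $j$ is active, $u=\ln p_j$ is uniform on $[\ln\rho_j-1,\ln\rho_j-\frac12]$. The function $g(u)=\ln G_j(e^u)$ is nonincreasing. Because $j$ is medium, $g$ drops by at most $\ln(\nu/(\gamma L))\le L$ on $[\ln\rho_j-1,\ln\rho_j]$. Therefore
\[
\E\big[g(u)-g(u+1/L)\big]\le 2\cdot\frac1L\cdot L=2 .
\]
By Jensen's inequality, the ratio in \eqref{eq:medium} has conditional mean at least $e^{-2}$. Also $p_jx_j\ge b_j/(eR)$ for active $j$. So the rate is at least
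\[
\frac1{2\Delta D}\cdot\frac{\kappa}{4e^3R}=\frac{\gamma}{32e^3DR}=\Omega\Big(\frac{L^{3\eps/4}}{L\ln L}\Big)=\omega(\beta).\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:dense}
The dense class can be served at rate $\gamma/(2eR)=\omega(\beta)$.
\end{lemma}
\begin{proof}
Dense items satisfy $G_j(\rho_j/e)\ge\nu q_j$. There are two cases.
\begin{enumerate}
\item Suppose $\nu=m$. Choose one catalog item uniformly at random. If it arrives, as item $j$, and is dense, offer it at price $\rho_j/e$ with probability $\gamma mx_j/G_j(\rho_j/e)\le\gamma$. Offer nothing else. Each dense item is claimed with probability $\gamma x_j$, and these events are disjoint. So $\E V\ge\sum_j\gamma x_j\rho_j/e=\frac{\gamma}{eR}\sum_jb_j$.
\item Suppose $\nu=n$. Enable each type with probability $\gamma/n$, and offer all dense items of enabled types at price $0$. Each item is claimed with probability at most $\gamma/n$.

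For a type $c$ with dense items, let $j=j(c)$ be the last one, and let $B_c\le S_j$ be the sum of their shares. Let $X_c=v_c$ if $c$ is enabled, and $X_c=0$ otherwise. Order the types by $j(c)$ and put $w_c=\gamma B_c/(2eR)$. By (P1), the types before $c$ have total weight $W_c\le\rho_j/(2e)$. Thus
\[
\E(X_c-W_c)^+\ge\frac\gamma n\,G_j(\rho_j/e)\,\frac{\rho_j}{2e}\ge\frac{\gamma S_j}{2eR}\ge w_c .
\]
Since $V=\max\{0,\max_cX_c\}$, Lemma~\ref{lem:acc} finishes the proof.\qedhere
\end{enumerate}
\end{proof}

\subsection{Removing the Coins}\label{sec:pure}

We use the standard fact that the maximum weight of a matching is a monotone submodular function of the set of items (see~\cite{LLN}). Write $f(j\mid T)=f(T\cup\{j\})-f(T)$.

\begin{lemma}\label{lem:pure}
Let the bidders be independent, and let some value $v_{1c}$ be atomless. Suppose a universally DSIC+IR mechanism $\mathcal M$ has factor $\alpha$ for bidders $2,\dots,n$. Then a deterministic DSIC+IR mechanism has factor $\alpha+1$ for all $n$ bidders.
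\end{lemma}
\begin{proof}
For a set $T$ of items, let $f_1(T)$ be bidder 1's expected value, and let $f_2(T)$ be the expected optimal welfare of the others. Maintain sets $T_1$ and $T_2$, initially empty. When $j$ arrives, add it to $T_1$ and give it to bidder 1 for free if $\alpha f_1(j\mid T_1)\ge f_2(j\mid T_2)$. Otherwise add it to $T_2$ and pass it to $\mathcal M$. Generate the coins of $\mathcal M$ from the quantile of bidder 1's bid for type $c$.

Bidder 1's outcome does not depend on the bids. For each bid of hers, the others face a deterministic DSIC+IR mechanism on a supply that they cannot influence. So the whole mechanism is DSIC and IR.

Under honest bidding the quantile is uniform on $[0,1]$ and independent of the other bidders. The expected welfare is therefore at least $f_1(T_1)+f_2(T_2)/\alpha$. For $T=T_1\cup T_2$, submodularity and the assignment rule give
\[
f_1(T)\le f_1(T_1)+f_2(T_2)/\alpha,\qquad f_2(T)\le f_2(T_2)+\alpha f_1(T_1).
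\]
Add these inequalities and use $\E\,\OPT\le f_1(T)+f_2(T)$.
\end{proof}

\subsection{Restrictions on BIC Mechanisms}\label{sec:lower}

Fix integers $K\ge3$ and $h\ge1$, and let $\eta\in(0,1/2)$. Take the complete $K$-ary tree of depth $h$. Its $n=K^h$ leaves are the bidders. Its internal nodes are the items, and the type of an item is its depth $d\in\{0,\dots,h-1\}$.

Let $I_d=(K^{-d-1},K^{-d})$. Independently for each bidder and each $d$, the value $v_{id}$ is \emph{special} with probability $\theta_d=\eta K^{d-h}$, and is then uniform on $I_d$. Otherwise it is uniform on $(K^{-d-1},2K^{-d-1})$. The bidders are identically distributed, with a positive density on the box $Q=\prod_dI_d$. Every vector in $Q$ is decreasing in $d$.

Let $\sigma$ list all the items in order of depth, and let $\sigma_t$ be its prefix consisting of depths at most $t$. Fix a BIC mechanism and a bidder. Let $y_d(v)$ be the probability that, on supply $\sigma$ and with bid $v$, the first item she receives has depth $d$. The probability is over the coins and the other bidders' values.

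\begin{lemma}\label{lem:sep}
There are numbers $a_d\ge0$ with $\sum_da_d\le1$ such that $y_d(v)\le a_d$ for all $d$ and almost all $v\in Q$.
\end{lemma}
\begin{proof}
A bidder with values in $Q$ likes her first item best. The mechanism is online, so its allocation on $\sigma_t$ is the initial part of its allocation on $\sigma$. Thus on supply $\sigma_t$, a bidder with values $v\in Q$ and bid $v'\in Q$ has expected value $\sum_{d\le t}v_dy_d(v')$. Let $P_t(v')$ be her expected payment. By BIC, her honest expected utility is
\[
u_t(v)=\max_{v'\in Q}\Big(\sum_{d\le t}v_d\,y_d(v')-P_t(v')\Big),
\]
with the maximum attained at $v'=v$. So $u_t$ is convex and Lipschitz, and almost everywhere
\[
\nabla u_t(v)=\big(y_0(v),\dots,y_t(v),0,\dots,0\big).
\]
Put $u_{-1}=0$. The function $u_t-u_{t-1}$ is Lipschitz on a box, and its partial derivatives in all coordinates other than $t$ vanish almost everywhere. It is therefore a function $\phi_t(v_t)$ of one coordinate, and $y_t(v)=\phi_t'(v_t)$ almost everywhere.

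The events defining the $y_t$ are disjoint, so $\sum_t\phi_t'(v_t)\le1$ for almost all $v\in Q$. Since $Q$ is a product set, the essential suprema $a_t$ of the functions $\phi'_t$ also sum to at most $1$.
\end{proof}

\begin{lemma}\label{lem:tree}
On this instance every BIC mechanism has factor at least
\[
\frac{(1-2\eta)\,h}{1+4h/(\eta K)} .
\]
The same holds if every node has its own type, and bidder $i$ has value $v_{id}$ for her ancestor at depth $d$ and value $0$ for all other nodes.
\end{lemma}
\begin{proof}
Let $\mu_d$ be the midpoint of $I_d$. The number $\mu=n\theta_d\mu_d=\eta(1+1/K)/2$ does not depend on $d$.

Match $i$ to her ancestor at depth $d$ if $v_{id}$ is special, no other value of hers is special, and no other leaf below that node has a special value at depth $d$. This defines a matching. Given that $v_{id}$ is special, and whatever its size, the other two conditions fail with probability at most $\sum_{d'}\theta_{d'}+K^{h-d}\theta_d\le2\eta$. Hence $\E\,\OPT(\sigma)\ge(1-2\eta)h\mu$.

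For the mechanism, write $v_{id}\le2K^{-d-1}+(v_{id}-2K^{-d-1})^+$. There are $K^d$ items at depth $d$, so the first term contributes at most $2h/K$ to the welfare. The second term has mean at most $\theta_d\mu_d=\mu/n$. By Lemma~\ref{lem:sep}, it contributes at most $\sum_da_d\mu/n\le\mu/n$ for each bidder. The expected welfare on $\sigma$ is thus at most $\mu+2h/K$, and the bound follows from $\mu\ge\eta/2$.

In the variant with distinct types, consider only bids that vanish off the bidder's ancestors, and let $y_d$ refer to the first ancestor she receives. Both proofs are then unchanged.
\end{proof}

\begin{proof}[Proof of Main Theorem]
(a) Example~2 gives the factor $k$, since $\OPT$ is at most the sum over types of the optimal welfare from that type alone.

For the other bound, each bidder independently uses her far light schedule with probability $1-4\eps$, and each of her other four schedules with probability $\eps$. The mechanism is universally DSIC+IR by Lemma~\ref{lem:dsic}. By Lemmas~\ref{lem:light}--\ref{lem:dense} and (P3), the expected number of claims on any item is $o(1)$, and
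\[
\E V_i\ge(1-5\eps-o(1))\,\beta\sum_jb_{ij}.
\]
Lemmas~\ref{lem:reduce} and~\ref{lem:bench} now give the factor $\frac{1+3\eps}{1-5\eps-o(1)}\cdot\frac{L}{\ln L}$. Let $\eps$ tend to $0$ sufficiently slowly with $\nu$.

(b) Renumber the bidders so that the atomless value belongs to bidder 1. Apply (a) with bidder 1 replaced by a dummy who always bids zero, and then apply Lemma~\ref{lem:pure}.

(c) With $L=\ln\nu$, take $K=\lceil L\ln^2L\rceil$, $\eta=1/\ln L$ and $h=\min\{k,\lfloor L/\ln K\rfloor\}$. The tree has at most $\nu$ leaves and at most $\nu$ internal nodes. Moreover $h/(\eta K)=o(1)$ and $\ln K=(1+o(1))\ln L$. Apply Lemma~\ref{lem:tree}.
\end{proof}

\section{Deterministic Mechanisms}\label{sec:det}

\subsection{A Mechanism for Independent Bidders}

In this subsection a bidder's values for different types may be arbitrarily correlated. For each profile $v$, choose a maximum-weight matching of the \emph{whole catalog} by a fixed tie-breaking rule, and let $A(v)$ be its set of bidders. The following standard fact is proved in Appendix~\ref{app}.

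\begin{lemma}\label{lem:nested}
Every set of items has a maximum-weight matching that uses only bidders in $A(v)$.
\end{lemma}

Let $a_i=\Pr[i\in A(v)]$, so that $\sum_ia_i\le\nu$, and let $g=\lceil\sqrt\nu\,\rceil$. Split the bidders into $g$ groups by adding each in turn to the group with the smallest current sum of the $a_i$. Every group $B$ then has $\sum_{i\in B}a_i\le\nu/g+1\le2g$. Define
\[
F_B(T)=\E\max_{i\in B,\ j\in T}v_{ij},
\]
where an empty maximum is $0$. This function is monotone and submodular.

The mechanism keeps a set $T_B$ of items for each group. It adds an arriving item $j$ to the set for which $F_B(j\mid T_B)$ is largest. It then offers $j$ to the members of that group at price $F_B(T_B)/4$. These are deterministic schedules, so Lemma~\ref{lem:dsic} applies.

\begin{lemma}\label{lem:group}
The expected welfare of group $B$ is at least $Z/8$, where $Z$ is the final value of $F_B(T_B)$.
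\end{lemma}
\begin{proof}
Assume $Z>0$. Call an item of $T_B$ \emph{late} if $F_B(T_B)>Z/2$ just after it is added. Late items have prices in $(Z/8,Z/4]$. The set of the other items has $F_B$-value at most $Z/2$, so the set of late items has $F_B$-value at least $Z/2$.

Let $\pi$ be the probability that some late item is allocated. The expected revenue from $B$ is at least $\pi Z/8$. For $i\in B$, consider the event that no member of $B$ with a smaller index receives a late item. It is independent of $v_i$ and has probability at least $1-\pi$. On this event $i$ has utility at least $(\max_{j\text{ late}}v_{ij}-Z/4)^+$. The expected utilities in $B$ thus sum to at least $(1-\pi)(Z/2-Z/4)$. Adding revenue and utility proves the lemma.
\end{proof}

\begin{lemma}\label{lem:partition}
The items of any supply $\sigma$ can be partitioned into sets $T'_B$ with $\sum_BF_B(T'_B)\ge\E\,\OPT(\sigma)/(4g)$.
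\end{lemma}
\begin{proof}
For each profile, fix a matching of the items of $\sigma$ as in Lemma~\ref{lem:nested}. For each $i$, combine $v_i$ with a fresh independent sample of the other bidders' values. Let $J_i$ be the item matched to $i$ at that profile, if any, and let $X_i$ be her value for it, or $0$. The pairs $(J_i,X_i)$ are independent, and
\[
\sum_i\E X_i=\E\,\OPT(\sigma),\qquad \Pr[J_i\text{ exists}]\le a_i,\qquad \sum_i\Pr[J_i=j]\le1\quad\text{for each }j.
\]
Put each item in a uniformly random set $T'_B$, independently. Say that $i\in B$ \emph{survives} if $J_i\in T'_B$. Given $J_i=j$ and $X_i$, she survives with probability $1/g$. Given also that she survives, the expected number of other survivors in $B$ is at most
\[
\sum_{i'\in B\setminus\{i\}}\Big(\Pr[J_{i'}=j]+\frac{a_{i'}}g\Big)\le3 .
\]
By Jensen's inequality, the reciprocal of the total number of survivors in $B$ then has conditional mean at least $1/4$. The maximum in the definition of $F_B(T'_B)$ is at least the average of $X_i$ over the survivors. So $\E F_B(T'_B)\ge\sum_{i\in B}\E X_i/(4g)$. Sum over $B$ and fix the best partition.
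\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:det}(a)]
For monotone submodular functions that vanish on the empty set, assigning each item by largest marginal value yields at least half the value of the best partition, in any order of arrival~\cite{LLN}. Together with Lemmas~\ref{lem:group} and~\ref{lem:partition}, this gives the factor $2\cdot8\cdot4g=64g$.
\end{proof}

\subsection{A Matching Lower Bound}

We may assume $n\ge4$. Let $H=n^3$, and let the items be $0,1,\dots,n$. Independently for each bidder, $v_{i0}=H$ with probability $1/H$, which we call a \emph{spike}, and $v_{i0}=\sqrt n$ otherwise. Bidder $i$ has value $\sqrt n/2$ for item $i$ and value $0$ for the remaining items. The \emph{base profile} is the one with no spikes.

Fix a deterministic DSIC mechanism, and let item $0$ arrive first. Let $C$ be the set of bidders who lose item $0$ at the base profile but win it when they alone spike. The supply $\sigma$ is item $0$ followed by the items $i\in C$.

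\begin{lemma}\label{lem:commit}
On supply $\sigma$ and at the base profile, no bidder $i\in C$ receives item $i$.
\end{lemma}
\begin{proof}
Fix the other bids at the base profile. Consider values $(x,y)$ of bidder $i$ for items $0$ and $i$, with all her other values zero.

When only item $0$ arrives, DSIC forces one payment on all winning bids and one on all losing bids. Let $\pi$ be their difference. She wins item $0$ if $x>\pi$ and loses it if $x<\pi$, whatever $y$ is. Since $i\in C$, $\pi$ is well defined and $\pi\ge\sqrt n$. The same rule allocates item $0$ on $\sigma$.

Let $u(x,y)$ be her honest utility on $\sigma$. By DSIC it is a maximum of $1$-Lipschitz functions, and hence continuous.
\begin{enumerate}
\item For $x<\pi$ she does not get item $0$. Two such value vectors with the same $y$ can imitate each other, so $u$ does not depend on $x$ in this region.
\item For $x>\pi>y$ she gets item $0$, and her set is worth $x$. Two such vectors with the same $x$ can imitate each other, so $u$ does not depend on $y$ in this region.
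\end{enumerate}
By continuity at $x=\pi$, the function $u$ is constant on $[0,\pi]\times[0,\pi)$. The bid $(\sqrt n,\sqrt n/2)$ loses item $0$. If it won item $i$, then by making this bid, the vector $(\sqrt n,3\sqrt n/4)$ would earn $\sqrt n/4$ more than that constant. This contradicts DSIC.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:det}(b)]
We bound the expected welfare on $\sigma$ by the sum of four terms.
\begin{itemize}
\item Item $0$ contributes at most $\sqrt n$ when its recipient has no spike.
\item If its recipient has the only spike, she is in $C$ or is the winner at the base profile. This case contributes at most $|C|+1$.
\item Two or more spikes occur with probability at most $n^2/(2H^2)$. Item $0$ contributes at most $1/2$ in this case.
\item By Lemma~\ref{lem:commit}, the other items are worthless to their recipients at the base profile. They contribute at most $(n/H)(n\sqrt n/2)\le1/2$.
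\end{itemize}
The total is at most $\sqrt n+|C|+2\le2(\sqrt n+|C|)$.

On the other hand, $\E\,\OPT(\sigma)\ge|C|\sqrt n/2$, and also $\E\,\OPT(\sigma)\ge H\Pr[\text{some spike}]\ge n/2$. Averaging gives $\E\,\OPT(\sigma)\ge\sqrt n\,(\sqrt n+|C|)/4$. The factor is therefore at least $\sqrt n/8$.
\end{proof}

\section{Conclusion and Open Questions}

For unit-demand bidders with known independent values, truthfulness and online supply can be combined at a worst-case cost of $(1+o(1))\min\{k,\ln\nu/\ln\ln\nu\}$. This cost comes from incentives alone: Lemma~\ref{lem:tree} measures welfare on a single supply, and uses its prefixes only to constrain the bidders. We close with three directions that our results do not cover.

\paragraph{Correlated values}
If a bidder's values are correlated across types, Theorem~\ref{thm:det} settles the deterministic factor, but we do not determine the randomized one. Neither upper bound applies to correlated bidders. Does a deterministic mechanism achieve $O(\sqrt\nu)$ for every joint prior?

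\paragraph{Limited knowledge of the prior}
Lemma~\ref{lem:dsic} holds even if the prior is wrong, but the welfare analysis uses the exact distributions. How many samples from each bidder are needed for a polylogarithmic factor?

\paragraph{Larger capacities}
Charging for the last item received is truthful because a bidder uses only one item. What is the optimal factor under a product prior if she can use two?

\appendix
\section{Proofs of the Remaining Lemmas}\label{app}

\begin{proof}[Proof of Lemma~\ref{lem:acc}]
Let $M_t=\max\{0,X_1,\dots,X_t\}$ and $W_t=\sum_{u\le t}w_u$, with $M_0=W_0=0$. Suppose $\E M_{t-1}\ge W_{t-1}$. The function $a\mapsto\E\max\{a,X_t\}$ is convex and nondecreasing, and $X_t$ is independent of $M_{t-1}$. By Jensen's inequality,
\[
\E M_t\ge\E\max\{W_{t-1},X_t\}=W_{t-1}+\E(X_t-W_{t-1})^+\ge W_t .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:nested}]
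Let $M$ be the chosen matching of the whole catalog. Among the maximum-weight matchings of the given set $T$, let $M'$ use the fewest bidders outside $A(v)$. Suppose it uses such a bidder $i$.

Then $i$ is an endpoint of a path component $P$ of $M\triangle M'$. Walking from $i$, every item on $P$ is entered by an edge of $M'$, so it belongs to $T$. Hence $M'\triangle P$ is a matching of $T$, and $M\triangle P$ is a matching of the catalog. Their total weight equals that of $M'$ and $M$, so both are optimal. But $M'\triangle P$ omits $i$, and any bidder it adds is matched in $M$. This contradicts the choice of $M'$.
\end{proof}

\end{document}
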